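# The continuous stop location problem on networks of bounded stabbing number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to place stops along the tracks of a connected transportation network in the plane such that all demand points are covered at minimum cost. Schöbel, Hamacher, Liebers and Wagner showed that this problem is NP-hard, and that it is polynomially solvable on a single straight edge. We prove that it is polynomially solvable whenever no straight line crosses the network more than a fixed number $k$ of times, provided that all demand points use the same norm and the same covering radius. The norm is arbitrary, and the length of the network and its numbers of edges, bends and junctions are not restricted. Crossings inside $k$ balls of the covering radius need not be counted. The running time is $N^{k^{O(1)}}$ for an instance of size $N$. If each demand point has its own norm, the problem is NP-hard already for $k=2$.

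## 1 Introduction

A new stop brings public transportation closer to the people living around it, and it delays everybody who is travelling through. The *continuous stop location problem* (CSLP) of Schöbel, Hamacher, Liebers and Wagner [SHLW02] models this conflict. Stops may be opened anywhere along the existing tracks, each demand point needs a stop within distance $r$, and the total delay is to be minimized.

In [SHLW02] the problem is shown to be NP-hard for the Euclidean distance (Theorem 1) and is reduced to a finite set covering problem (Theorem 2). On a single edge it is solved by linear programming (Theorem 3). This extends to instances in which no demand point can be covered from two edges.

Less is known when several tracks compete for the same customers. Mammana, Mecke and Wagner [MMW04] solve the case of two lines meeting at a sufficiently large angle. Complexity and approximation are studied in [MSW06], and a bicriteria version in [Sch05]. Fast algorithms exist for discs centred on one line [PW21], and for weighted domination in unit disc graphs when all points, including the demand points, are in convex position [TW25]. On the other hand, covering by given unit discs is NP-hard even inside a narrow strip [FL17]. For general Euclidean instances, Li and Jin [LJ15] give an approximation scheme.

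In this paper we show that (CSLP) can be solved exactly in polynomial time if the *stabbing number* of the network is bounded. This is the largest number of times that a straight line crosses the tracks. The scope of the result is as follows.

- It includes all connected networks contained in a fixed number of lines or convex curves, whatever their angles and distances. It also includes networks with arbitrarily many junctions. For example, a convex ring with a sufficiently short spur at every corner has stabbing number at most four.
- Inside a fixed number of *towns* of radius $r$, the network may be arbitrary.
- The demand points and the nonnegative costs are arbitrary, and the number of stops is not bounded.
- Any norm may be used, but norm and radius must be the same for all demand points. The single edge result of [SHLW02] allows individual gauges. We show that individual norms make the problem NP-hard for stabbing number two.

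The difficulty is that stops can depend on each other across many consecutive tracks. Our main observation is that a wide chain of such dependencies can either be cut cheaply or is almost straight. In the second case its stops form a grid, and a connected network through this grid has a large stabbing number.

Several ingredients have predecessors. Grouping discs by small grid cells and looking for a consistent order of their boundary arcs is the approach of [LJ15], where inconsistencies are removed by paying for additional discs. Exact sweeps with several simultaneous positions were developed for unit squares in [EvL10]. Dynamic programming over guessed separators of an unknown optimum is used in [MP15]. For stabbing numbers of spanning trees, and the standard lower bound from a grid, see [CW89].

Section 2 states the result, and Section 3 describes the dynamic program. Sections 4 to 6 provide three ways of cutting a solution: by direction, into narrow strips, and across such a strip. Section 7 combines them, and Section 8 lists what remains open.

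## 2 The problem and the stabbing number

Let $G=(V,E)$ be a connected plane graph with straight edges, and let $T$ be the union of its edges. A stop $s\in T$ costs $c_v\ge0$ if it is the vertex $v$, and $c_e\geq 0$ if it is interior to the edge $e$. The total cost of a finite set $S\subseteq T$ is denoted by $f(S)$. We are also given a finite set $\mathcal P\subseteq\mathbb R^2$ of demand points, a norm $\gamma$ and a radius $r>0$. A stop $s$ *covers* $p$ if $\gamma(p-s)\le r$.

**(CSLP)** Find a finite set $S\subseteq T$ which covers $\mathcal P$ and minimizes $f(S)$.

Put $N=|\mathcal P|+|V|+|E|$. We assume that every demand point can be covered, which is easy to test.

As in [SHLW02], finitely many candidates suffice. Each demand point is covered from a possibly empty interval of each edge. Take all vertices, all endpoints of these intervals, and one point from each open segment between consecutive such points. Cost and coverage are constant on these segments. Hence the resulting set $\mathcal S_{\rm cand}$ of $O(N^2)$ points contains an optimal solution.

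We count arithmetic operations, evaluations of $\gamma$, and intersections of a ball with an edge as elementary steps.

**Definition 1** *The* stabbing number *of $T$ is the largest number of points in which $T$ is met by a line containing no vertex. More generally, $T$ is $k$*-sparse *if there are at most $k$ balls of radius $r$ with respect to $\gamma$, called* towns, *such that each line containing no vertex meets $T$ in at most $k$ points outside the towns.*

**Theorem 1** *There is an absolute constant $C$ such that, for every integer $k\ge2$, (CSLP) with a common norm and a common radius can be solved on connected $k$-sparse networks in time $N^{k^C}$. In particular, it is polynomially solvable on connected networks of bounded stabbing number.*

The algorithm is given $k$, but it need not know the towns. Before turning to the proof, we note that a restriction on the norms is necessary.

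**Lemma 1** *If each demand point has its own polygonal norm, (CSLP) is NP-hard for unit costs and stabbing number two.*

**Proof:** Take an instance of Vertex Cover with $n\geq 2$ vertices. Let $T$ be the boundary of the convex polygon with corners $(i,i^2)$, $1\le i\le 2n$, and identify the vertices of the instance with every second corner. For each edge $uv$, put a demand point at the midpoint of $u$ and $v$. These midpoints are distinct. As its ball take a rhombus with diagonal $uv$, so thin that it meets $T$ only in $u$ and $v$. The inclusion-minimal feasible sets of stops are exactly the minimal vertex covers.

QED

## 3 A dynamic program

All constants hidden in $O(\cdot)$ below are absolute.

**Definition 2** *A* region of complexity $w$ *is a Boolean combination of at most $w$ open or closed half-planes. A subset of a finite set $P$ has* complexity $w$ in $P$ *if it is the intersection of $P$ with such a region.*

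Half-planes cut $\mathcal P$ in $O(N^2)$ ways, and $w$ half-planes divide the plane into $O(w^2)$ classes. So all subsets of complexity $w$ in $\mathcal P$ can be listed in time $N^{O(w^2)}$.

**Definition 3** *An* assignment *$\alpha:P\to S$ maps each point to a stop covering it. The stops* shared *by $A\subseteq P$ are those in $\operatorname{sh}(A)=\alpha(A)\cap\alpha(P\setminus A)$. A* hierarchy *on $P$ is a rooted binary tree of nonempty sets whose root is $P$, whose leaves are singletons, and in which each inner node is the disjoint union of its two children.*

**Lemma 2** *Let a family $\mathcal F$ of subsets of $\mathcal P$ and an integer $w\geq1$ be given. Suppose that there are an optimal solution $S^*\subseteq\mathcal S_{\rm cand}$, an assignment $\alpha:\mathcal P\to S^*$, and a hierarchy on $\mathcal P$ whose nodes belong to $\mathcal F$ and share at most $w$ stops each. Then (CSLP) can be solved in time $|\mathcal F|^{O(1)}N^{O(w)}$.*

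**Proof:** We compute a value $F(A,Z)$ for each nonempty $A\in\mathcal F$ and each set $Z$ of at most $w$ candidates. If $A=\{p\}$, the value is zero when $Z$ covers $p$, and otherwise it is the least cost of a candidate covering $p$. For larger sets put

$$F(A,Z)=\min\big\{f((Z_1\cup Z_2)\setminus Z)+F(A_1,Z_1)+F(A_2,Z_2)\big\}.$$

The minimum is over all partitions of $A$ into nonempty $A_1,A_2\in\mathcal F$ and all sets $Z_1,Z_2$ of at most $w$ candidates. By induction, each finite value yields a set of at most that cost which, together with $Z$, covers $A$.

Conversely, let $A$ be a node of the hierarchy with children $A_1,A_2$. The set $\alpha(A)\setminus\operatorname{sh}(A)$ of stops used only within $A$ is the disjoint union of

$$\alpha(A_1)\setminus\operatorname{sh}(A_1),\qquad \alpha(A_2)\setminus\operatorname{sh}(A_2),\qquad(\operatorname{sh}(A_1)\cup\operatorname{sh}(A_2))\setminus\operatorname{sh}(A).$$

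Induction gives $F(A,\operatorname{sh}(A))\le f(\alpha(A)\setminus\operatorname{sh}(A))$. Thus $F(\mathcal P,\emptyset)\le f(S^*)$.

QED

It remains to show that a suitable hierarchy exists. Its construction may use the optimal solution, since the algorithm never carries it out.

## 4 Separating the directions

Fix an optimal solution $S^*\subseteq\mathcal S_{\rm cand}$. Write $|v|$ for the Euclidean length and $D(z,R)$ for the closed Euclidean disc.

By John's theorem [Joh48], after a linear transformation the $\gamma$-ball of radius $r$ about the origin lies between $D(0,1)$ and $D(0,\sqrt2)$. The transformation preserves sparsity and the complexity of regions. Enlarge this ball slightly to a centrally symmetric, smooth and strictly convex body $K$ with

$$D(0,1)\subseteq K\subseteq D(0,3/2).$$

Since $\mathcal P$ and $S^*$ are finite, we can arrange that $s\in S^*$ covers $p\in\mathcal P$ exactly if $p\in s+K$, and that no demand point lies on the boundary of such a translate. Let $\|\cdot\|$ be the norm with unit ball $K$. Then $\|v\|\le|v|$.

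A *covered pair* $(P,S)$ consists of sets $P\subseteq\mathcal P$ and $S\subseteq S^*$ such that $S$ covers $P$.

A point $m\in\partial K$ defines coordinates $v=x(v)e+y(v)m$, where $e$ is a Euclidean unit vector orthogonal to $m$. We call them a *frame* if distinct points of $\mathcal P\cup S^*$ have distinct abscissas $x$. This excludes only finitely many $m$. We call $y$ the *height*. In each frame,

$$|x(v)|,\,|y(v)|\le|v|\le |x(v)|+\tfrac32|y(v)|,\qquad \big|\,\|v\|-|y(v)|\,\big|\le|x(v)|.\tag{1}$$

For $|t|\le1/4$, let $(t,g(t))$ be the upper boundary of $K$. Then $|g(t)-1|\le|t|$ and $g'$ is strictly decreasing. Also $|g'|\le2$, because $g$ extends to a nonnegative concave function on $[-1,1]$. Near the abscissa $x(s)$, the upper and lower boundaries of $s+K$ are

$$u_s(x)=y(s)+g(x-x(s)),\qquad l_s(x)=y(s)-g(x(s)-x).$$

Taking derivatives shows:

$$\text{if }x(s)>x(s'),\text{ then }u_s-u_{s'}\text{ and }l_{s'}-l_s\text{ are strictly increasing.}\tag{2}$$

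The first step splits a bounded part of the instance into classes. In the frame of its class, each demand point is covered from almost directly above or below.

**Lemma 3** *Let $R\ge1$ and $0<\omega\le1/100$. Let $(P,S)$ be a covered pair with $P$ in a disc of radius $R$, and put $M=\lceil5/\omega\rceil$. There are a partition $P=P_1\cup\dots\cup P_M$, sets $S_j\subseteq S$ and frames $(x_j,y_j)$ such that:*

1. *each $p\in P_j$ is covered by some $s\in S_j$ with $|x_j(p-s)|\le\omega$;*
2. *each $P_j$ has complexity $(R/\omega)^{O(1)}$ in $P$;*
3. *at most $(R/\omega)^{O(1)}$ stops belong to more than one $S_j$.*

**Proof:** Discard the stops which cover no point of $P$. The others occupy $O(R^2/\omega^2)$ cells of a square grid with cell diameter $\omega$. For each occupied cell $Q$ put

$$U_Q=\bigcup_{s\in S\cap Q}(s+K).$$

For any $o_Q\in Q$, these translates lie between $D(o_Q,1/2)$ and $D(o_Q,2)$. Their radial functions about $o_Q$ are therefore $O(1)$-Lipschitz, and so is their maximum. Hence $\partial U_Q$ is a closed curve of length $O(1)$. It consists of finitely many arcs, since the boundaries of two translates of a strictly convex body meet at most twice.

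*Cutting the boundaries into pieces.* Let a point $c$ traverse $\partial U_Q$ counterclockwise. While $c$ is on an arc of $s+K$, its *type* $c-s$ moves counterclockwise along $\partial K$ at the same speed.

In polar coordinates $\rho(\varphi)$ about $o_Q$, the outer normal has angle $\varphi-\arctan(\rho'/\rho)$. When a new arc takes over, $\rho'$ jumps upwards, so the normal turns clockwise by less than $\pi$. We fill the corresponding jump of the type by moving clockwise along $\partial K$.

The normal angle increases by $2\pi$ in total, so the resulting *type path* winds once around $\partial K$. Its clockwise length is thus smaller than its counterclockwise length, which is the length of $\partial U_Q$. Hence the type path has length $O(1)$.

Place $2M$ marks on $\partial K$, equally spaced by arc length, with a uniformly random offset. Each type path meets marks $O(M)$ times in expectation. Fix an offset for which the total number of meetings is $O(MR^2/\omega^2)$.

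The open arcs $\Gamma_1,\dots,\Gamma_{2M}$ between the marks have length at most $\omega$, and $\Gamma_{j+M}=-\Gamma_j$. Cut each $\partial U_Q$ at all points where its type path meets a mark, including meetings during a filled jump. On each resulting open *piece*, the type path stays within a single arc $\Gamma_j$ or $-\Gamma_j$ with $j\le M$. We call $j$ the *colour* of the piece. Let $S_j$ consist of the stops which contribute an arc to a piece of colour $j$. Choose the frame $(x_j,y_j)$ with $m\in\Gamma_j$.

*Stops with two colours.* Suppose that a piece with types in $\Gamma_j$ passes from $s$ to $s'$ at the point $c$. Then $s'-s=(c-s)-(c-s')$ is a counterclockwise chord of $\Gamma_j$. It lies in the open convex cone $C_j$ of counterclockwise tangent vectors of $\Gamma_j$. By summation, any two stops on one piece of colour $j$ differ by a vector in $C_j\cup-C_j$. These double cones are disjoint for different colours. So two pieces of different colours have at most one common stop, which proves assertion 3.

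*Separating two pieces.* Choose each $o_Q$ such that the lines through $o_Q$ and the cut points of $\partial U_Q$ avoid $P$. This is possible because no cut point is a demand point. Each piece has diameter at most $2\omega$, so it spans an open convex sector with apex $o_Q$.

Take pieces of different colours on $\partial U_Q$ and $\partial U_{Q'}$, where $Q\ne Q'$. Let $\Delta$ be the intersection of their sectors. We claim that a line strictly separates

$$P\cap\Delta\cap(U_Q\setminus U_{Q'})\quad\text{from}\quad P\cap\Delta\cap(U_{Q'}\setminus U_Q).\tag{3}$$

Let $p$ be in the first set, let $p'$ be in the second, and put $v=p'-p$. The segment from $p$ to $p'$ leaves $U_Q$ through the first piece, and the reversed segment leaves $U_{Q'}$ through the second. This gives outer normals $a,a'$ of the two pieces with $\langle a,v\rangle\ge0$ and $\langle-a',v\rangle\ge0$.

The vectors $a$ and $-a'$ are normals of two fixed arcs $\Gamma_i,\Gamma_{i'}$ which are neither equal nor opposite. These arcs lie in a common half of $\partial K$. Let $b$ be the normal at a mark between them in that half. Then $b$ is a combination of the linearly independent vectors $a$ and $-a'$ with positive coefficients. Hence $\langle b,v\rangle>0$. As $b$ does not depend on $p$ and $p'$, the claim follows.

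*Partitioning $P$.* Draw all lines bounding the sectors and, for each pair of pieces as above, one separating line avoiding $P$. These are $(R/\omega)^{O(1)}$ lines. A face $F$ of their arrangement lies in one sector of each cell $Q$. Give $Q$ the colour of that sector.

By (3), the sets $P\cap F\cap U_Q$ of any two cells with different colours are comparable by inclusion. Choose a cell for which this set has the largest cardinality, and let $j$ be its colour. Its set contains those of all cells of other colours. Thus each $p\in P\cap F$ lies in $U_Q$ for some cell $Q$ of colour $j$. Put $P\cap F$ into $P_j$. This gives assertion 2.

Such a point $p$ lies on a segment from $o_Q$ to a point $c$ on a piece of colour $j$. Let $s\in S_j$ be a stop whose arc in this piece contains $c$. Both $o_Q$ and $c$ lie in $s+K$, and their abscissas differ from $x_j(s)$ by at most $\omega$. By convexity the same holds for $p$, which proves assertion 1.

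QED

## 5 Sweeping along one direction

Each class of Lemma 3 can be processed roughly from left to right.

**Lemma 4** *Let $R,\omega$ and $(P,S)$ be as in Lemma 3. Suppose that, in some frame, each $p\in P$ is covered by a stop $s\in S$ with $|x(p-s)|\le\omega$. Then there are an assignment $\alpha:P\to S$, a linear order of $P$, and a set $X$ of $O(R^2/\omega^2)$ stops such that:*

1. *each initial segment has complexity $O(R)$ in $P$ and shares $O(R^2/\omega^2)$ stops;*
2. *$p$ precedes $q$ whenever $x(q)>x(p)+100\omega R$;*
3. *if $\alpha(p)\notin X$, then $|x(p-\alpha(p))|\le\omega$ and $\|p-s\|>1-\omega$ for all $s\in\alpha(P)$.*

**Proof:** Discard the stops which cover no point of $P$. Let $X$ contain one stop from each occupied cell of a grid with cell diameter $\omega$. Assign all points covered by $X$ to stops in $X$, and call the other points *active*. An active point $p$ has $\|p-s\|>1-\omega$ for all $s\in S$. By (1),

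$$|y(p-s)|>1-\omega-|x(p-s)|.\tag{4}$$

For an active point $p$, consider the stops covering it with $|x(p-s)|\le\omega$. If one of them is below $p$, call $p$ *high*, and let $\alpha(p)$ maximize $u_s(x(p))$ among those below $p$. Otherwise call $p$ *low*, and let $\alpha(p)$ minimize $l_s(x(p))$ among them. This gives assertion 3, and

$$1-2\omega<|y(p-\alpha(p))|\le1+\omega.\tag{5}$$

The *key* of $p$ is the triple $(x(\alpha(p)),\text{kind of }p,x(p))$. Keys are compared lexicographically, with high before low.

**Claim 1:** *For active points of the same kind whose heights differ by at most $1/2$, the orders by key and by abscissa agree.*

Suppose that $p,q$ are high and $x(p)<x(q)$, but that $s=\alpha(p)$ and $s'=\alpha(q)$ satisfy $x(s)>x(s')$. Then both stops are within $\omega$ of both points in abscissa. By (5), both stops are below both points. If $u_{s'}(x(p))>u_s(x(p))$, then $s'$ would cover $p$ and would have been preferred to $s$. So $u_s-u_{s'}$ is nonnegative at $x(p)$. Likewise it is nonpositive at $x(q)$, contradicting (2). Low points are symmetric, and the claim follows.

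For an active point $p$, let $I(p)$ be the closed interval between $y(p)$ and $y(\alpha(p))$, extended by $1/20$ at both ends. Join two active points if their intervals meet. A joined pair is *back to back* if its points are of different kinds and the heights of their stops differ by at most $1/2$. Direct such pairs by increasing key, and all other joined pairs by increasing abscissa. Along any arc, the abscissa decreases by at most $2\omega$.

**Claim 2:** *This directed graph is acyclic.*

In an interval graph every cycle of length at least four has a chord. So a shortest directed cycle would be a triangle. The abscissas of its vertices differ by at most $4\omega$. One of its arcs decreases the abscissa, and hence joins a high point $p$ and a low point $q$ which are back to back, with $|x(p-q)|\le2\omega$.

Since $I(p)$ meets $I(q)$, we have $y(\alpha(q))\ge y(\alpha(p))-1/10$. The stop $\alpha(q)$ is below $p$, so (4) and (5) give $y(\alpha(q))\le y(\alpha(p))+5\omega$. The heights of the two stops thus differ by at most $1/10$.

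By symmetry, assume that the third vertex $p'$ is high. Since $I(p)$ meets $I(p')$, the lower of these two points is at most $1/10$ below the stop of the other. By (4), it is then more than $1-6\omega$ above that stop. Using (5), we get

$$|y(p-p')|\le7\omega,\qquad |y(\alpha(p)-\alpha(p'))|\le10\omega.$$

Hence $p'$ and $q$ are back to back, and Claim 1 applies to $p$ and $p'$. All three arcs increase the key. This contradiction proves Claim 2.

Divide the plane into the *bands* $i/10\le y<(i+1)/10$, $i\in\mathbb Z$. At most $22R$ bands meet $P$. Two active points in one band are joined, and by (5) they are not back to back. So their arc increases the abscissa.

Now add the inactive points, and join all pairs within a band by increasing abscissa. The graph stays acyclic, since a passage through inactive points stays within one band and can be replaced by a single arc.

A shortest directed path between two points contains at most two points of each band. Along it the abscissa therefore decreases by at most $88\omega R$. Let $\xi(p)$ be the largest abscissa of a point from which $p$ can be reached, including $p$ itself. Then $\xi$ does not decrease along arcs, and

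$$x(p)\le\xi(p)\le x(p)+88\omega R.$$

Order $P$ by $\xi$, breaking ties by a topological order. This order respects all arcs and satisfies assertion 2.

Within each band, an initial segment is cut off by a vertical line. So it has complexity $O(R)$. Finally, let $s,s'\notin X$ be stops in one band with $x(s)<x(s')$. Any point assigned to $s$ is joined to any point assigned to $s'$. The two points are back to back or satisfy the hypothesis of Claim 1, so the first precedes the second. Apart from $X$, an initial segment thus shares at most one stop per band. This proves assertion 1.

QED

## 6 Cutting a narrow strip

The sweep gives cuts which are almost vertical. We also need horizontal cuts, and here the network enters. From now on $T$ is connected and $k$-sparse. Put

$$\eta=1/1000,\qquad H=20k,\qquad n=6k.$$

**Lemma 5** *Let $(P,S)$ be a covered pair. Suppose that, in some frame, all abscissas of $P\cup S$ lie in the interior of a closed interval $J$ of length $\eta$, and that*

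$$|y(p-s)|\ge1-2\eta\quad\text{for all }p\in P,\ s\in S.\tag{6}$$

*Then for every $y_0$ there are a region $W$ of complexity $O(k^5)$ with*

$$\{y\le y_0\}\subseteq W\subseteq\{y\le y_0+H\}$$

*and an assignment $P\to S$ under which $P\cap W$ shares $O(k^5)$ stops.*

**Proof:** We arrange the points in layers and divide the strip into blocks. Either few blocks suffice and each can be cut, or we find a grid of stops which contradicts sparsity.

**Step 1: Layers.** If $s$ covers $p$, then $|y(p-s)|\le1+\eta$ by (1). Call a stop *two-sided* if it covers a point of $P$ above it and a point of $P$ below it.

By (6), the heights of two points covered from below differ by at most $3\eta$ or by at least $2-4\eta$. So these heights form well separated clusters of extent at most $3\eta$. The same holds for points covered from above. Likewise, the height of a two-sided stop differs from that of any other stop by at most $3\eta$ or by at least $2-4\eta$.

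Each interval of length $7\eta$ contains a height $y^*$ outside the convex hulls of all these clusters. A stop which covers points on both sides of the line $y=y^*$ must be two-sided, with height within $1+\eta$ of $y^*$. If there is no such stop and $y^*\in[y_0,y_0+H]$, we take $W=\{y\le y^*\}$ and are done.

We may therefore assume that each closed subinterval of $[y_0,y_0+H]$ of length $2+9\eta$ contains the height of a two-sided stop. Successively choose such heights $h_0<\dots<h_{n+1}$ in $[y_0,y_0+H]$ with

$$2-4\eta\le h_{i+1}-h_i\le2+13\eta.$$

Let $L_i$ be the set of stops with height within $3\eta$ of $h_i$. Each stop with height in $[h_0,h_{n+1}]$ belongs to some $L_i$. Let $Y_i$ be the set of points of $P$ with height between $h_i$ and $h_{i+1}$. Points of $Y_i$ can be covered only from $L_i\cup L_{i+1}$. For $1\le i\le n$, stops of $L_i$ cover only points of $Y_{i-1}\cup Y_i$.

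On $J$ define the envelopes

$$u_i=\max_{s\in L_i}u_s,\qquad l_i=\min_{s\in L_i}l_s.$$

A stop of $L_i$ is *on top at $x$* if it attains $u_i(x)$, and *at the bottom at $x$* if it attains $l_i(x)$. A point $p\in Y_i$ is covered by $L_i$ exactly if $y(p)\le u_i(x(p))$, and then any stop on top at $x(p)$ covers it. The corresponding statement holds for $L_{i+1}$ and $y(p)\ge l_{i+1}(x(p))$.

**Step 2: Blocks.** By (2), the abscissa of the stop on top at $x$ is a nondecreasing step function of $x$. Complete its graph by vertical segments to a monotone staircase joining opposite corners of $J\times J$. Do the same for the stop at the bottom.

There are continuous nondecreasing surjections $\zeta_0,\dots,\zeta_{2n}:[0,1]\to J$ such that, for $1\le i\le n$,

- $(\zeta_{2i},\zeta_{2i-1})$ traverses the top staircase of $L_i$, and
- $(\zeta_{2i-2},\zeta_{2i-1})$ traverses the bottom staircase of $L_i$.

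Indeed, construct the functions one after another. Whenever the next staircase has a segment on which the last constructed coordinate is constant, let all previous functions pause while that segment is traversed.

A *block* is a parameter interval $[\tau,\tau']$. Write $Z_\ell$ for the open interval $(\zeta_\ell(\tau),\zeta_\ell(\tau'))$ and $\bar Z_\ell$ for $[\zeta_\ell(\tau),\zeta_\ell(\tau')]$. By monotonicity:

$$\text{a stop of }L_i\text{ on top in }Z_{2i}\text{, or at the bottom in }Z_{2i-2}\text{, has its abscissa in }\bar Z_{2i-1}.\tag{7}$$

A *pillar* of the block in $L_i$ is a stop with abscissa in $Z_{2i-1}$ which is on top somewhere in $Z_{2i}$ and at the bottom somewhere in $Z_{2i-2}$. The $i$-th *box* of the block is $Z_{2i}\times(h_i,h_{i+1})$, for $0\le i\le n$. The block is *loose* if one of the following holds, and *tight* otherwise.

- (i) For some $1\le i\le n$, it has at most one pillar in $L_i$.
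- (ii) For some $1\le i\le n-1$, there is a half-plane such that the points of $P$ in box $i$ are covered by $L_i$ if they lie in it, and by $L_{i+1}$ if they do not.

Subblocks of loose blocks are loose. A tight block stays tight if $\tau'$ is decreased slightly. For $\tau<1$ and $\tau'$ close to $\tau$, condition (i) holds. So there is a largest $\tau'>\tau$ for which $[\tau,\tau']$ is loose.

Starting at $0$, repeatedly take the longest loose block. The union of two consecutive blocks is then tight. Let $\Lambda=O(n^4)$ be the number fixed in Step 5. Either $[0,1]$ is divided into at most $2\Lambda$ loose blocks, or we obtain $\Lambda$ consecutive tight blocks.

**Step 3: Few loose blocks give the cut.** In the first case, select for each block one condition (i) or (ii) that holds, with its index $i$. Let $W$ consist of the half-plane $\{y\le h_1\}$ and, for each block, of its boxes with index less than $i$. In case (ii), add the part of box $i$ lying in the half-plane of that condition. Then $W$ has complexity $O(n\Lambda)$ and satisfies the required inclusions.

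Assign each point of $Y_0,\dots,Y_n$ to a covering stop which attains the relevant envelope at its abscissa. In a box $i$ divided by (ii), use $L_i$ inside $W$ and $L_{i+1}$ outside. Assign the other points to arbitrary covering stops.

Only stops in $L_1,\dots,L_n$ can be shared. Set aside the stops of $L_i$ with abscissa $\zeta_{2i-1}(\tau)$, and the stops assigned to points of $Y_i$ with abscissa $\zeta_{2i}(\tau)$, for all $i$ and all block ends $\tau$. As abscissas are distinct, these are $O(n\Lambda)$ stops.

By (7), any other stop of $L_i$ serves only boxes $i-1$ and $i$ of a single block. It is shared only if (i) was selected for this block with index $i$, and the stop is its one pillar in $L_i$. So $O(n\Lambda)=O(k^5)$ stops are shared, as required.

It remains to rule out $\Lambda$ consecutive tight blocks.

**Step 4: A tight block is almost straight.** Consider a tight block. For $1\le\ell\le2n$ put

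$$\Omega_\ell=\{a-b:a\in\bar Z_\ell,\ b\in\bar Z_{\ell-1}\}\subseteq[-\eta,\eta].$$

We claim that

$$\Omega_\ell\cap\Omega_{\ell+1}\ne\emptyset\qquad(1\le\ell\le2n-1).\tag{8}$$

First let $\ell=2i-1$. If two stops $s,s'\in L_i$ are on top at the same $x\in Z_{2i}$, the equation $u_s(x)=u_{s'}(x)$ shows that the slope of the segment $ss'$ is a difference quotient of $g$. By (7), it lies in the interval $g'(\Omega_{2i})$. Following the envelope from one pillar to another, we obtain the slope between two pillars as a convex combination of such slopes. So it also lies in $g'(\Omega_{2i})$. The bottom envelope shows in the same way that it lies in $g'(\Omega_{2i-1})$. Two pillars exist and $g'$ is injective, so (8) follows.

The same argument on all of $J$ gives a fact needed later:

$$\text{any two pillars in one layer, even of different blocks, satisfy }|y(s-s')|\le2|x(s-s')|.\tag{9}$$

Now let $\ell=2i$. On $Z_{2i}$, the slopes of $u_i$ lie in $g'(\Omega_{2i})$ and those of $l_{i+1}$ lie in $g'(\Omega_{2i+1})$. If (8) fails, there is a number $\sigma$ such that one of $u_i(x)-\sigma x$ and $l_{i+1}(x)-\sigma x$ increases on $Z_{2i}$ and the other decreases.

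Let $p,q\in P$ lie in box $i$, with $p$ not covered by $L_{i+1}$ and $q$ not covered by $L_i$. Then $p$ is on or below $u_i$ and strictly below $l_{i+1}$. The point $q$ is strictly above $u_i$ and on or above $l_{i+1}$. One of the two monotone functions is at least as large at $x(q)$ as at $x(p)$. Therefore

$$y(p)-\sigma x(p)<y(q)-\sigma x(q).$$

This holds for all such $p,q$, so (ii) is satisfied, contrary to tightness. This proves (8).

Moreover, the ranges $u_i(Z_{2i})$ and $l_{i+1}(Z_{2i})$ intersect for $1\le i\le n-1$. Otherwise the last inequality would hold with $\sigma=0$.

Let $\delta=\sum_{\ell=0}^{2n}|Z_\ell|>0$ be the *width* of the block. By (8), the union of the $\Omega_\ell$ is an interval of length at most $2\delta$. Fix a number $t$ in it, and choose a pillar $s_i$ in each of $L_1,\dots,L_n$.

Above $Z_{2i}$, take a point $c$ of the graph of $u_i$ at which $s_i$ is on top, and a point $c'$ of the graph of $l_{i+1}$ at which $s_{i+1}$ is at the bottom. Both $c-s_i$ and $s_{i+1}-c'$ equal $(t,g(t))+O(\delta)$. The two envelopes are 2-Lipschitz with intersecting ranges, so $c'-c=O(\delta)$. Consequently

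$$s_{i+1}-s_i=2(t,g(t))+O(\delta).$$

The linear function $\phi=x-\frac{t}{g(t)}\,y$ vanishes on $(t,g(t))$. Hence, with an absolute constant $C_1$,

$$|\phi(s_i)-\phi(s_1)|\le C_1n\delta\qquad(1\le i\le n).\tag{10}$$

Since $|t/g(t)|\le2\eta$, (9) implies for any two pillars $s,s'$ in one layer that

$$\phi(s')-\phi(s)\ge\tfrac12\,(x(s')-x(s))\quad\text{if }x(s')>x(s).\tag{11}$$

**Step 5: Many tight blocks are separated by a line.** Let $[\tau_{j-1},\tau_j]$, $1\le j\le\Lambda$, be consecutive tight blocks, with widths $\delta_j$ and chosen pillars $s_i^j$. To use (10), we show that a gap in one layer forces a gap in every layer.

For a tight block $[\tau,\tau']$, condition (8) yields

$$\zeta_{\ell-1}(\tau)+\zeta_{\ell+1}(\tau)\le2\zeta_\ell(\tau'),\qquad 2\zeta_\ell(\tau)\le\zeta_{\ell-1}(\tau')+\zeta_{\ell+1}(\tau').$$

For $a\le b$ put $d_\ell(a,b)=\zeta_\ell(\tau_b)-\zeta_\ell(\tau_a)\ge0$. Applying the first inequality to block $b+1$ and the second to block $a$, we get

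$$d_\ell(a-1,b+1)\ge\tfrac12\big(d_{\ell-1}(a,b)+d_{\ell+1}(a,b)\big)\qquad(1\le\ell\le2n-1).\tag{12}$$

Fix $\ell_0\in\{0,\dots,2n\}$. Let a simple random walk start at $\ell$ and be absorbed at $0$, $\ell_0$ and $2n$. By induction on $\nu$, the number $d_\ell(a-\nu,b+\nu)$ is at least the expectation of $d_{\ell'}(a,b)$, where $\ell'$ is the position after $\nu$ steps. The induction uses (12) at nonabsorbing states and the monotonicity of $\zeta_\ell$ at absorbing ones.

For $1\le\ell\le2n-1$, the walk ends at $\ell_0$ with probability at least $1/(2n)$, and its expected duration is at most $n^2$. Put $\nu=4n^3$. By Markov's inequality, the walk is at $\ell_0$ after $\nu$ steps with probability at least $1/(4n)$. Choosing $\ell_0$ to maximize $d_{\ell_0}(a,b)$, we obtain, whenever $\nu\le a\le b\le\Lambda-\nu$,

$$d_\ell(a-\nu,b+\nu)\ge\frac{\delta_{a+1}+\dots+\delta_b}{4n(2n+1)}\qquad(1\le\ell\le2n-1).\tag{13}$$

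Choose an integer $\lambda=O(n^3)$ with $\lambda-1-2\nu>16C_1n^2(2n+1)$, and set $\Lambda=(n-1)(2\lambda+1)$. Divide the blocks into $n-1$ groups of $2\lambda+1$ consecutive blocks.

In one group, let $j$ be a block of least width. At least $\lambda$ blocks of the group lie on one side of it. We treat the right side, the other being symmetric. By (13), for each $1\le i\le n$,

$$x(s_i^{j+\lambda})-x(s_i^j)\ \ge\ d_{2i-1}(j,j+\lambda-1)\ \ge\ \frac{(\lambda-1-2\nu)\,\delta_j}{4n(2n+1)}\ >\ 4C_1n\delta_j.$$

Let $\phi$ be the linear function of block $j$. By (10) and (11), a level line of $\phi$ strictly separates all chosen pillars of the blocks up to $j$ from all chosen pillars of the blocks from $j+\lambda$ on.

**Step 6: Counting crossings.** Step 5 gives one line for each of the $n-1$ groups. Add the $n-1$ horizontal lines $y=h_i+1$, $1\le i<n$. Consider the chosen pillars of the first block of each group and of the very last block. These $n^2$ points of $T$ lie in distinct faces of the arrangement, $n$ in each of its $n$ horizontal slabs. Perturb the lines slightly, keeping the horizontal ones horizontal, such that they contain no vertex of $G$ and no two of them meet on $T$.

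By (1), the heights within a town differ by at most 3. So each town meets at most three of the closed slabs. Hence $T$ meets at least $(n-3k)n=3kn$ faces whose closures avoid all towns.

Regard the faces met by $T$ as nodes, and the crossings of $T$ with the lines as edges between them. This graph is connected because $T$ is. In a rooted spanning tree, each face other than the root has its own crossing on its boundary. So there are at least $3kn-1$ crossings outside the towns. But the $2(n-1)$ lines have at most $2k(n-1)$ such crossings. This contradiction completes the proof.

QED

## 7 Decomposing the network

Together, the three cuts detach a neighbourhood of any point from the rest of the solution. Put $R_0=30k+5$.

**Lemma 6** *Let $(P,S)$ be a covered pair and $z\in\mathbb R^2$. There are a region $W\subseteq D(z,R_0)$ of complexity $k^{O(1)}$ which contains $P\cap D(z,1)$, and an assignment $P\to S$ under which $P\cap W$ shares $k^{O(1)}$ stops.*

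**Proof:** Take $z$ as the origin. Let $P'$ be the part of $P$ in a closed square of side $2(R_0+3)$ centred at $z$. Put $R=2(R_0+3)$ and $\omega=\eta/(400R)$. Apply Lemma 3 to $(P',S)$, and then Lemma 4 to each pair $(P_j,S_j)$.

Fix $j$, with its frame, order, assignment $\alpha$ and set $X$. For $\xi=-2,\,-2+\eta/4,\dots,1$, take the shortest initial segment containing all points with $x\le\xi$. By assertion 2 of Lemma 4, it lies in $\{x\le\xi+\eta/4\}$. Call the differences of consecutive such segments *slices*. There are $O(1)$ slices, each of width at most $\eta/2$. They lie in $\{|x|\le2\}$, and together they contain all points of $P_j$ with $|x|\le1$.

For a slice $Y$, put $Y'=\{p\in Y:\alpha(p)\notin X\}$. By (1) and assertion 3 of Lemma 4, the pair $(Y',\alpha(Y'))$ satisfies the hypotheses of Lemma 5. Apply that lemma with $y_0=1$, obtaining a region $W^+$ and an assignment $\beta$. Apply it again to $(Y'\cap W^+,\beta(Y'\cap W^+))$ with $y_0=-H-2$, obtaining $W^-$. Use the second assignment on $Y'\cap W^+$ and the first on the rest of $Y'$. Select the points of $(Y\cap W^+)\setminus W^-$.

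Do this for all $j$ and all slices. The remaining points of $P'$ keep their assignments, and points outside $P'$ get arbitrary covering stops. Let $A$ be the set of selected points. It contains $P\cap D(z,1)$. The points selected from a slice lie in the rectangle $|x|\le2$, $|y|\le H+2$ of its frame, which is contained in $D(z,R_0)$ by (1). Hence $A=P\cap W$ for a region $W\subseteq D(z,R_0)$ of complexity $k^{O(1)}$.

Suppose that a stop is assigned to $p\in A$ and to $q\notin A$, where $p$ lies in the slice $Y$ of $P_j$. Then $|p-q|\le3$, so $q\in P'$. There are three cases.

- If $q\notin P_j$, the stop belongs to two of the sets $S_1,\dots,S_M$.
- If $q\in P_j\setminus Y$, the stop was shared under $\alpha$ by one of the two initial segments defining $Y$. This is because reassigning a slice gives it no new stops.
- If $q\in Y$, the stop belongs to $X$ or is shared in one of the two applications of Lemma 5.

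Summed over all slices, each case accounts for $k^{O(1)}$ stops.

QED

For the final step we use two known results. First, if $c\geq1$ and every subgraph of radius at most $\varrho$ of a graph has at most $c\varrho$ vertices, for all positive integers $\varrho$, then the graph has treewidth at most $49c^2+30c$ [CDG+23, Theorem 1]. Second, for a graph with at most $N$ vertices and treewidth at most $t$, a tree decomposition of width at most $t$ can be found in time $N^{O(t)}$ [ACP87].

**Proof of Theorem 1:** We first compute a coarse tree from the demand points alone. We then show that it can be refined to a hierarchy as in Lemma 2.

*The coarse tree.* Choose a maximal set $z_1,\dots,z_m\in\mathcal P$ with pairwise $\gamma$-distances greater than $r/2$. Their Euclidean distances exceed $1/2$. Attach each demand point to some $z_i$ at $\gamma$-distance at most $r/2$, and hence at Euclidean distance less than 1.

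Let $\mathcal G$ be the graph on $\{1,\dots,m\}$ which joins $i$ and $j$ if $\gamma(z_i-z_j)\le(2R_0+3)r$. It joins all pairs at Euclidean distance at most $2R_0+3$. Its edges have length $O(k)$, and its degrees are $O(k^2)$.

We claim that a disc of radius $t\ge1$ contains $O(kt)$ of the points $z_i$. Each $z_i$ is within distance $3/2$ of $T$, so the claim is clear if $T$ has diameter at most 2. Otherwise, by connectivity, each disc $D(z_i,5/2)$ contains track of length at least 1. These discs have bounded overlap, and $O(k)$ of them meet a town. By the Cauchy–Crofton formula, the track outside the towns has length at most $\pi k(t+3)$ within a disc of radius $t+3$. The claim follows.

A subgraph of $\mathcal G$ of radius $\varrho\ge1$ thus has $O(k^2\varrho)$ vertices. So we can compute a tree decomposition of width $O(k^4)$. Root it, attach each index as a new leaf to a bag containing it, and duplicate bags to make the tree binary.

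For each node, consider the set $I$ of indices attached below it. Every edge of $\mathcal G$ leaving $I$ has an endpoint in the bag of that node. After removing empty and repeated sets, we have a hierarchy $\mathcal H$ on the indices in which each set is left by $k^{O(1)}$ edges. For $I\in\mathcal H$, let $\mathcal P_I$ be the set of demand points attached to some $z_i$ with $i\in I$. All these sets are known to the algorithm.

*Cutting the optimal solution.* Start with the covered pair $(\mathcal P,S^*)$. For $i=1,\dots,m$, apply Lemma 6 at $z_i$ to the current pair $(P,S)$, obtaining $W_i$ and an assignment $\beta$. Put $A_i=P\cap W_i$ and $S^*_i=\beta(A_i)$, and continue with the pair $(P\setminus A_i,\beta(P\setminus A_i))$.

The sets $A_i$ partition $\mathcal P$. For $i\neq j$ we have $|S^*_i\cap S^*_j|\le k^{O(1)}$. Both $S^*_i\cap S^*_j$ and $W_i\cap W_j$ are empty unless $ij$ is an edge of $\mathcal G$. In particular, $A_i$ arises from $\mathcal P\cap W_i$ by removing the regions of $O(k^2)$ earlier neighbours. So $A_i$ has complexity $k^{O(1)}$ in $\mathcal P$.

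Apply Lemmas 3 and 4 to each $(A_i,S^*_i)$ with $R=R_0$ and $\omega=1/100$, and concatenate the orders of the classes. This gives an order of $A_i$ and an assignment $A_i\to S^*_i$. Let $\alpha:\mathcal P\to S^*$ be the union of these assignments. Each initial segment of $A_i$ has complexity $k^{O(1)}$ in $\mathcal P$. It shares $k^{O(1)}$ stops with the rest of $A_i$, and $k^{O(1)}$ stops with the other sets $A_j$.

*The hierarchy.* Replace each $I\in\mathcal H$ by $A_I=\bigcup_{i\in I}A_i$. Below each $A_i$, split off the points one at a time in reverse order. After removing empty and repeated sets, this is a hierarchy on $\mathcal P$.

A stop shared by $A_I$ lies in $S^*_i\cap S^*_j$ for an edge $ij$ leaving $I$. So all nodes share $k^{O(1)}$ stops.

Let $\partial I$ be the set of endpoints of the edges leaving $I$. If a point of $A_i$ is attached to $z_j$, then $i=j$ or $ij$ is an edge of $\mathcal G$. Therefore

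$$A_I=\Big(\mathcal P_I\setminus\bigcup_{i\in\partial I}A_i\Big)\cup\bigcup_{i\in I\cap\partial I}A_i.$$

For a sufficiently large $w=k^{O(1)}$, every node of the hierarchy thus belongs to

$$\mathcal F=\{(\mathcal P_I\setminus B)\cup B' : I\in\mathcal H,\ B\text{ and }B'\text{ of complexity }w\text{ in }\mathcal P\}.$$

Initial segments and singletons are obtained with $B=\mathcal P$. The family $\mathcal F$ does not depend on $S^*$ and can be listed in time $N^{O(w^2)}$. Lemma 2 now solves (CSLP) in time $N^{k^{O(1)}}$.

QED

## 8 Limitations and further research

Theorem 1 is a complexity result, and its exponent is far too large for practical use. The exponent cannot be reduced to $k^{o(1)}$ unless all problems in NP can be solved in time $2^{n^{o(1)}}$ on inputs of length $n$. Indeed, every network has stabbing number at most $|E|$, and the Euclidean problem is NP-hard [SHLW02]. We do not know whether time $N^{O(k)}$ is possible.

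The proof uses the symmetry of the norm in two places: opposite marks in Lemma 3 have parallel tangents, and the upper and lower boundaries in Lemma 5 are described by the same function $g$. The case of a common asymmetric gauge is not settled here. Neither are the case of a fixed number of different radii and the partial covering variants of [SHLW02].

## References

[ACP87] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods*, 8:277–284, 1987.

[CDG+23] R. Campbell, M. Distel, J. P. Gollin, D. J. Harvey, K. Hendrey, R. Hickingbotham, B. Mohar, and D. R. Wood. Graphs of linear growth have bounded treewidth. *Electronic Journal of Combinatorics*, 30(3), 2023. arXiv:2210.13720.

[CW89] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4:467–489, 1989.

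[EvL10] T. Erlebach and E. J. van Leeuwen. PTAS for weighted set cover on unit squares. In *Proceedings of APPROX/RANDOM*, 2010.

[FL17] R. Fraser and A. López-Ortiz. The within-strip discrete unit disk cover problem. *Theoretical Computer Science*, 674:99–115, 2017.

[Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

[LJ15] J. Li and Y. Jin. A PTAS for the weighted unit disk cover problem. In *Proceedings of ICALP*, 2015. arXiv:1502.04918.

[MMW04] M. F. Mammana, S. Mecke, and D. Wagner. The station location problem on two intersecting lines. *Electronic Notes in Theoretical Computer Science*, 92, 2004.

[MP15] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *Proceedings of ESA*, 2015.

[MSW06] S. Mecke, A. Schöbel, and D. Wagner. Station location – complexity and approximation. In *Proceedings of ATMOS'05*, OASIcs 2, 2006.

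[PW21] L. Pedersen and H. Wang. Algorithms for the line-constrained disk coverage and related problems. arXiv:2104.14680, 2021.

[Sch05] A. Schöbel. Locating stops along bus or railway lines – a bicriteria problem. *Annals of Operations Research*, 136, 2005.

[SHLW02] A. Schöbel, H. W. Hamacher, A. Liebers, and D. Wagner. The continuous stop location problem in public transportation networks. Report in Wirtschaftsmathematik 81/2002, Universität Kaiserslautern, 2002.

[TW25] A. Tkachenko and H. Wang. Dominating set, independent set, discrete $k$-center, dispersion, and related problems for planar points in convex position. arXiv:2501.00207, 2025.
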